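# Threshold Identification with Weak Quantum Oracles: A Decision Tree Lower Bound and a Matching Example

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a quantum multi-armed bandit with *weak oracles*, each of $K$ arms has its own unitary oracle, and the learner chooses classically which one to query. The standard approach estimates arms separately and combines the estimates classically. We determine how much any other use of quantum memory can gain on *threshold problems*. In these problems, the correct answers depend only on which arms have mean above $1/2$, and each mean may lie at any distance of at least $\Delta$ from $1/2$. If such a problem has randomized decision tree complexity $R$, we prove that it needs $\Omega(R/(\Delta\Lambda))$ weak oracle queries at the same error probability, where $\Lambda=\log_2\min\{1/\Delta,2K/R\}$. We then construct search problems that attain this bound, so the logarithmic saving is real. Lastly, we prove that identifying the top $m\le K/2$ arms with error $\delta\le1/3$ takes $\Omega((K/\Delta)\ln(m/\delta))$ queries on some instance whose gaps are all of order $\Delta$. This improves the known lower bound, which has $\ln(1/\delta)$ in place of $\ln(m/\delta)$.

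## 1 Introduction

Quantum mean estimation reduces the cost of learning a mean to accuracy $\Delta$ from order $\Delta^{-2}$ to order $\Delta^{-1}$ (Montanaro 2015). A multi-armed bandit (MAB) has $K$ unknown means $\mu_1,\dots,\mu_K$, so one may also hope for a speedup in $K$. Whether there is one depends on the oracle.

The *strong* oracle accepts a superposition of arm indices, and it gives a Grover-type speedup for best arm identification (BAI) (D. Wang et al. 2021). The *weak* oracle (Wan et al. 2023) provides one unitary per arm:

$$\textbf{(Weak quantum oracle)}\qquad \mathcal O_k:|0\rangle\mapsto\sqrt{1-\mu_k}\,|0\rangle+\sqrt{\mu_k}\,|1\rangle. \tag{1}$$

X. Wang et al. (n.d.) studied BAI and top $m$ arms identification (TMI) with this oracle. Their algorithms, `Q-Elim` and `Q-GapE`, estimate each arm separately and make all other decisions classically. They attribute the resulting linear dependence on $K$ to the inability of the weak oracle to explore several arms at once.

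A learner with quantum memory can nevertheless combine arms coherently. For example, it can pass one qubit through many oracles and measure only the sum of their rotation angles. In this paper, we ask how much such strategies can save.

We answer this question for *threshold problems*. Call arm $k$ *good* if $\mu_k>1/2$, let $x_k\in\{\pm1\}$ record whether it is good, and assume that every *margin* $|\mu_k-1/2|$ is at least $\Delta$. A threshold problem is an arbitrary relation $f$ between $x$ and an answer, possibly with a promise on $x$. BAI with one good arm and TMI with $m$ good arms are examples. If a randomized decision tree solves $f$ by reading $R$ bits, then estimating arms separately solves it with about $R/\Delta$ queries, times a logarithm for error reduction.

### 1.1 Contributions

In Section 3, we show that every weak oracle algorithm has an exact classical simulation under a suitable distribution of margins (Theorem 1). This gives a lower bound of $\Omega(R/(\Delta\Lambda))$ for every threshold problem and every error probability (Theorem 2), where

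$$\Lambda:=\log_2\min\{1/\Delta,\ 2K/R\}. \tag{2}$$

The algorithm may be adaptive, keep entanglement across arms, and stop at a random time. When $R=\Omega(K)$, the bound is $\Omega(K/\Delta)$, with no logarithmic loss.

We also prove an $\Omega((K/\Delta)\ln(m/\delta))$ worst-case lower bound for TMI with $m\le K/2$ and gaps of order $\Delta$ (Theorem 3). Hence the logarithm paid for error reduction is sometimes necessary.

In Section 4, we construct threshold problems that can be solved with $O(R/(\Delta\Lambda))$ queries (Theorem 4). The largest possible saving over $R/\Delta$, among problems with $R\ge1$, is therefore $\Theta(\log\min\{K,1/\Delta\})$ (Corollary 1). We also show that the lower bound needs large margins to be allowed. For small $\Delta$, there is a problem that requires $\Omega(K/\Delta)$ queries, but only $O(K^{5/6}/\Delta)$ when all margins lie in $[\Delta,2\Delta]$ (Theorem 5).

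Table 1: Query complexity with weak oracles. The first two rows are for constant error.

| Problem | Earlier bounds | This paper |
|---|---|---|
| Any threshold problem | $O(\frac R\Delta\ln K)$, by separate estimation | $\Omega(\frac{R}{\Delta\Lambda})$ (Theorem 2) |
| Switching problems of Theorem 4 | as above | $\Theta(\frac{R}{\Delta\Lambda})$ |
| TMI, $m\le K/2$, gaps $\Theta(\Delta)$ | $\Omega(\frac K\Delta\ln\frac1\delta)$ and $O(\frac K\Delta\ln\frac1\Delta\ln\frac K\delta)$ (X. Wang et al. n.d.) | $\Omega(\frac K\Delta\ln\frac m\delta)$ (Theorem 3) |

### 1.2 Related Works

The lower bounds of X. Wang et al. (n.d.) change one arm at a time; see also X. Wang et al. (2025). Their $\ln(1/\delta)$ factor is derived from testing copies of two states, and we do not rely on it. Liu, Li, and Lui (2026) explain that with unitary access this factor requires an interval of alternatives. They obtain it from growth bounds for trigonometric polynomials, following Mande and de Wolf (2026); see also Liu and Wang (2026). Our Lemma 2 is a bound of this type.

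The closest result on identification is that of Hu, Hu, and Zhou (2026). For adaptive algorithms on game trees, including BAI, they prove a lower bound that sums inverse gaps over pivotal leaves. In other restricted quantum query models, Agarwal, Rao, and Song (2026) obtain lower bounds from fractional block sensitivity. These arguments compare one instance with its perturbations. Ours transfers the full randomized complexity of an arbitrary relation. The sample-to-query lifting of Wang and Zhang (2023) is also general, but it takes a square root of the entire sample complexity.

Theorem 1 is analogous to classical composition theorems, in particular that of Gavinsky et al. (2019), whose simulator reads a bit only when it must. Our proof also adapts a purified oracle that records what has been learned (Zhandry 2019), and a jump process that tracks quantum probabilities (Bell 1987; Aaronson 2005). The new ingredient is a distribution of margins for which this process rarely needs to read a sign.

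Classical analogues of the $\ln m$ factor appear in Feige et al. (1994) and Kalyanakrishnan et al. (2012), and our counting argument follows that line of work. Our example combines the random strategy for the Gale–Berlekamp switching game (Alon and Spencer 2016) with entangled sensing of linear combinations (Eldredge et al. 2018). The difficulty is to make the latter work for arbitrary unknown margins.

## 2 Model

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $0<\Delta\le1/4$.

**Quantum MAB model.** Write $\mu_k=(1+\sin2\theta_k)/2$ with $|\theta_k|<\pi/4$. Then

$$|\theta_k|/2\le|\mu_k-1/2|\le|\theta_k|. \tag{3}$$

As in Appendix A of X. Wang et al. (n.d.), we take $\mathcal O_k$ to be the real rotation by $\pi/4+\theta_k$. Our lower bounds therefore also apply to algorithms that must handle every unitary satisfying Eq. (1). Our algorithms handle every such unitary.

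We use the following estimator (Montanaro 2015). For $\eta\le1/2$, one can estimate $\mu_k$ with error less than $\epsilon$, with probability at least $1-\eta$, using $O(\epsilon^{-1}\ln(1/\eta))$ queries.

**Quantum query model.** An algorithm has an unrestricted quantum memory. At each step it performs a measurement, whose outcome either announces an answer or names an arm $k$. In the latter case it applies $\mathcal O_k$, $\mathcal O_k^\dagger$, or a controlled version of either, at unit cost. Let $N_k$ be the total number of queries to arm $k$.

We purify everything except these announcements. A *history* $v$ is a nonempty finite sequence of announcements. Let $\psi_v(\theta)$ be the unnormalized state just after the last one, so that $\|\psi_v(\theta)\|^2$ is the probability of reaching $v$. If $v$ announces a query $U_v(\theta_k)$, its children $v'$ satisfy

$$\psi_{v'}=E_{v'}U_v(\theta_k)\psi_v,\qquad\sum_{v'}E_{v'}^\dagger E_{v'}=I,\qquad\|U_v(\alpha)-U_v(\beta)\|\le|\alpha-\beta|, \tag{4}$$

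where the $E_{v'}$ do not depend on $\theta$. Let $t_k(v)$ count the queries to arm $k$ completed before the last announcement of $v$. By induction, $\psi_v$ is a trigonometric polynomial of degree at most $t_k(v)$ in $\theta_k$.

**Threshold problems.** A problem $f$ assigns a nonempty set of valid answers, from a finite set, to each $x$ in a domain $X\subseteq\{\pm1\}^K$. An instance is *admissible* if its sign vector lies in $X$ and all its margins are at least $\Delta$.

Let $Q_\delta(f)$ be the optimal worst-case expected number of queries, among algorithms that err with probability at most $\delta$ on every admissible instance. Let $R_\delta(f)\le K$ be the corresponding quantity for randomized classical algorithms that read bits of $x$ exactly, at unit cost.

**Top $m$ arms identification.** An algorithm is *$\delta$-correct for TMI* if it outputs the $m$ best arms with probability at least $1-\delta$ whenever that set is unique. The *gap* of a top arm is its distance from the $(m+1)$-th largest mean. The gap of any other arm is its distance from the $m$-th largest mean. We write $\mathrm{Top}_m$ for the threshold problem of finding all good arms, given that there are exactly $m$.

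## 3 Lower Bound

We first state two facts about trigonometric polynomials, which are proved in Appendix A. We use the first to simulate quantum algorithms (Theorems 1 and 2) and the second for TMI (Theorem 3).

### 3.1 Preliminary Lemmas

We will set $\theta_k=x_k\alpha_k$ with a random magnitude $\alpha_k>0$. Only the part of the state that is odd in $\theta_k$ depends on $x_k$. Lemma 1 provides test functions that annihilate this part and change slowly as queries accumulate.

**Lemma 1** (Distribution of magnitudes). *For every $\Delta$ and every integer $L\ge1$, there are a finitely supported probability measure $\nu$ on $[2\Delta,\pi/4)$ with $\nu(\{2\Delta\})\ge1/2$, an integer $n_*\ge0$ with $n_*+1\ge1/(72\Delta)$, and real unit vectors $g_0\equiv1,g_1,\dots,g_{n_*}\in L^2(\nu)$, such that for $1\le t\le n_*$:*

*(a) $\int hg_t\,d\nu=0$ for every odd trigonometric polynomial $h$ of degree at most $t$;*

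*(b) $\int\alpha(1+t\alpha)|g_t|\,d\nu\le C\Delta$;*

*(c) the quantity $\varepsilon_t:=\int(1+t\alpha)|g_t-g_{t-1}|\,d\nu$ satisfies*

$$\varepsilon_t\le\begin{cases}CL(\Delta+2^{-L})&\text{if }t=1,\\ CL\Delta t&\text{if }t-1\in\{1,2,4,\dots\},\\0&\text{otherwise.}\end{cases}$$

**Lemma 2** (Decay on a nearby interval). *For each $J\in\{[1,2],[3,4]\}$ there is an atomless probability measure $\pi_J$ on $J$ with the following property. Let $a>0$, and let $p$ be a trigonometric polynomial of degree at most $2D$ with $0\le p\le1$ on $\mathbb R$ and $p(-a)\ge1/2$. Then*

$$\int p(as)\,d\pi_J(s)\ge e^{-C(1+aD)}.$$

### 3.2 Lower Bound for Threshold Problems

The simulation allows a different margin bound for each arm.

**Theorem 1** (Exact classical simulation). *Fix $\Delta_1,\dots,\Delta_K\in(0,1/4]$ and an integer $L\ge1$. Let $\nu_k$ be the measure of Lemma 1 for $(\Delta_k,L)$. For $x\in\{\pm1\}^K$, let $\mathbb P_x$ describe a run of a given quantum algorithm on the instance $\theta_k=x_k\alpha_k$, with independent $\alpha_k\sim\nu_k$. There is a randomized classical algorithm that, for every $x$, generates histories with exactly the law $\mathbb P_x$ and satisfies*

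$$\mathbb P(\text{it reads }x_k)\le CL\left(\Delta_k\,\mathbb E_x[N_k]+2^{-L}\,\mathbb P_x(N_k\ge1)\right)\quad\text{for every }k. \tag{5}$$

*Proof of Theorem 1.* **Step 1. Split the probability of each history.** Regard

$$\Psi_v(\alpha):=\psi_v(x_1\alpha_1,\dots,x_K\alpha_K)$$

as a vector in the tensor product of the memory with $\bigotimes_kL^2(\nu_k)$. Let $\Pi_{k,t}$ be the projection onto $g_t$ in the $k$-th factor. When $t$ exceeds that arm's $n_*$, let $\Pi_{k,t}=0$. For $S\subseteq[K]$, define

$$w(v,S):=\Big\|\prod_{k\notin S}\Pi_{k,t_k(v)}\prod_{k\in S}(I-\Pi_{k,t_k(v)})\,\Psi_v\Big\|^2.$$

Then $\sum_Sw(v,S)=\|\Psi_v\|^2$, which is the probability of reaching $v$ under $\mathbb P_x$.

Suppose $v$ announces the $t$-th query to arm $k$. Define $w'(v,S)$ in the same way, with $U_v\Psi_v$ in place of $\Psi_v$ and $\Pi_{k,t}$ in place of $\Pi_{k,t-1}$. These weights have three properties.

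1. Both $w(v,S)$ and $w'(v,S)$ depend on $x$ only through the bits in $S$. Indeed, for $j\notin S$ the projection is either zero or, by Lemma 1(a), annihilates the part of the state that is odd in $\theta_j$.
2. For $k\notin S$, we have $w(v,S)+w(v,S\cup\{k\})=w'(v,S)+w'(v,S\cup\{k\})$. This holds because $U_v$ is unitary and commutes with the projections of the other arms.
3. By Eq. (4), $\sum_{v'}w(v',S)=w'(v,S)$, where $v'$ ranges over the children of $v$.

**Step 2. Define the simulator.** The simulator maintains a pair $(v,S)$ and has always read every bit in $S$. It starts with $S=\emptyset$ and samples the first announcement, whose law does not depend on $x$. When $v$ announces a query to arm $k$, it proceeds as follows.

- With probability $(1-w'(v,S)/w(v,S))_+$, it toggles the membership of $k$ in $S$. If $k$ enters $S$, it reads $x_k$, unless it has already done so.
- With the updated $S$, it moves to the child $v'$ with probability $w(v',S)/w'(v,S)$.

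By property 1, it can compute all these probabilities.

We claim that it reaches $(v,S)$ with probability $w(v,S)$. This holds initially because $g_0\equiv1$. By property 2, the toggle moves exactly the excess mass within each pair $\{S,S\cup\{k\}\}$, turning the weights $w$ into $w'$. Property 3 completes the induction. Summing over $S$ shows that the histories have law $\mathbb P_x$.

**Step 3. Bound the state at large magnitudes.** Fix $x$ and $k$, and write $\Delta,\nu$ for $\Delta_k,\nu_k$. Put

$$q_t:=\mathbb P_x(N_k\ge t),\qquad H_t:=\frac1t\sum_{s=1}^t\sqrt{q_s}.$$

The sequence $H_t$ is nonincreasing, and $H_t\ge\sqrt{q_t}$.

Let $\mathcal V_t$ be the set of histories that announce the $t$-th query to arm $k$. Define

$$\Phi_t(\alpha):=\bigoplus_{v\in\mathcal V_t}\Psi_v\big|_{\alpha_k=\alpha},\qquad U_t(\alpha):=\bigoplus_{v\in\mathcal V_t}U_v(x_k\alpha).$$

Then $\int\|\Phi_t\|^2d\nu=q_t$, so $\|\Phi_t(2\Delta)\|\le\sqrt{2q_t}$.

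The vector $\Phi_1$ does not depend on $\alpha$. Moreover, $\Phi_{t+1}(\alpha)=\Gamma_tU_t(\alpha)\Phi_t(\alpha)$, where $\Gamma_t$ runs the algorithm until it next announces arm $k$. The map $\Gamma_t$ is a contraction that does not depend on $\alpha$. Hence, on the support of $\nu$,

$$\|\Phi_{t+1}(\alpha)-\Phi_{t+1}(2\Delta)\|\le\|\Phi_t(\alpha)-\Phi_t(2\Delta)\|+\alpha\|\Phi_t(2\Delta)\|.$$

Summing this inequality gives

$$\|\Phi_t(\alpha)\|\le\sqrt2\,(1+t\alpha)H_t. \tag{6}$$

**Step 4. Bound the probability of a read.** The probability that $k$ enters $S$ at its $t$-th query is

$$J_t=\sum_{v\in\mathcal V_t}\sum_{S\not\ni k}\big(w(v,S)-w'(v,S)\big)_+.$$

For $t\le n_*$, set

$$Y:=\int\Phi_t\,g_{t-1}\,d\nu,\qquad Y':=\int U_t(0)^{-1}U_t(\alpha)\Phi_t(\alpha)\,g_t(\alpha)\,d\nu(\alpha).$$

For $S\not\ni k$, let $P_{v,S}$ select the block $v$ and apply the projections of Step 1 for all arms other than $k$. The $P_{v,S}$ are mutually orthogonal projections, and they commute with $U_t(0)$. Therefore $w(v,S)=\|P_{v,S}Y\|^2$ and $w'(v,S)=\|P_{v,S}Y'\|^2$.

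For $y,z\ge0$ we have $(y^2-z^2)_+\le2y|y-z|$. With the Cauchy–Schwarz inequality, this gives $J_t\le2\|Y\|\,\|Y-Y'\|$. Since $g_{t-1}$ is a unit vector, $\|Y\|\le\sqrt{q_t}\le H_t$. By Eqs. (4) and (6) and Lemma 1(b),

$$\|Y-Y'\|\le\int\big(|g_t-g_{t-1}|+\alpha|g_t|\big)\|\Phi_t(\alpha)\|\,d\nu\le C(\varepsilon_t+\Delta)H_t.$$

Thus $J_t\le C(\varepsilon_t+\Delta)H_t^2$.

**Step 5. Sum over the queries.** Hardy's inequality gives

$$\sum_{t\ge1}H_t^2\le4\sum_{t\ge1}q_t=4\,\mathbb E_x[N_k].$$

If $t-1=n$ is a power of two, then $tH_t^2\le4\sum_{n/2<s\le n}H_s^2$, and these ranges of $s$ are disjoint. Also $H_1^2=q_1$. Lemma 1(c) now yields

$$\sum_{t\le n_*}J_t\le CL\big(\Delta\,\mathbb E_x[N_k]+2^{-L}q_1\big).$$

Finally, $J_{n_*+1}\le q_{n_*+1}\le72\Delta\,\mathbb E_x[N_k]$ by Markov's inequality, and $J_t=0$ for larger $t$. This proves Eq. (5). □

**Theorem 2** (Query complexity of threshold problems). *Let $f$ be a threshold problem, let $\delta\in[0,1)$, and suppose $R:=R_\delta(f)>0$. With $\Lambda$ as in Eq. (2),*

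$$Q_\delta(f)\ge\frac{cR}{\Delta\Lambda}.$$

*Conversely, $Q_{2\delta}(f)\le C(R/\Delta)\ln(K/\delta)$ for $0<\delta<1/2$.*

*Proof of Theorem 2.* **Lower bound:** Take an algorithm with error at most $\delta$ and worst-case expected cost $T$. Apply Theorem 1 with all $\Delta_k=\Delta$. For $x\in X$, the random instance is admissible by Eq. (3), so the simulator solves $f$ with error at most $\delta$. Summing Eq. (5) over $k$ gives

$$R\le CL\big(\Delta T+2^{-L}\min\{T,K\}\big)\qquad\text{for every }L\ge1.$$

With $L=\lceil\log_2(1/\Delta)\rceil$, we obtain $R\le2CL\Delta T$. The same inequality holds for the least $L$ with $CL2^{-L}K\le R/2$, and that $L$ is $O(\log_2(2K/R))$. We take the smaller choice.

**Upper bound:** Run a randomized decision tree for $f$, replacing each read by an estimate with accuracy $\Delta$ and failure probability $\delta/K$. Some read fails with probability at most $R\delta/K\le\delta$. At most $K$ reads follow a failure, so the expected number of reads is at most $2R$. □

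*Remark 1 (Comparison to the strong oracle).* With the strong oracle, one can run any quantum query algorithm for $f$, with logarithmic overhead beyond the factor $1/\Delta$. For promise problems this can give exponential savings in $K$. With weak oracles and $R\ge1$, no promise on $x$ allows a saving of more than $O(\log 2K)$.

### 3.3 Lower Bound for Top *m* Arms Identification

**Theorem 3** (Query complexity lower bound for TMI). *Let $1\le m\le K/2$ and $\Delta\le1/12$.*

*(i) For $0<\delta\le1/3$, every $\delta$-correct TMI algorithm makes at least $c(K/\Delta)\ln(m/\delta)$ queries in expectation on some instance whose gaps all lie in $[2\Delta,6\Delta]$.*

*(ii) $Q_{1/3}(\mathrm{Top}_m)=\Theta((K/\Delta)\ln(2m))$, whereas $R_{1/3}(\mathrm{Top}_m)=\Theta(K)$.*

*Proof of Theorem 3.* **Step 1. Find arms that are rarely queried.** Put $a=2\Delta$. For $S\subseteq[K]$, let $\mathbb P_S$ describe the random instance in which arms outside $S$ have angle $-a$, and arms in $S$ have independent angles $as$ with $s\sim\pi_{[1,2]}$. For $|S|=m$, Eq. (3) shows that this instance is admissible for $\mathrm{Top}_m$ and has all gaps in $[2\Delta,6\Delta]$.

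Let $T$ bound the expected cost on all these instances. Call $(S,j)$ *light* if $|S|=m$, $j\notin S$, and $\mathbb E_S[N_j]\le2T/(K-m)$. For each $S$, at least half of the arms $j\notin S$ give light pairs.

Put $D=\lfloor24T/(K-m)\rfloor$ and fix a light pair. Give arm $j$ the angle $\theta$ and draw the other arms as in $\mathbb P_S$. Let $p(\theta)$ be the probability that the algorithm outputs $S$ with $N_j\le D$.

The function $p$ is an average of convergent sums of trigonometric polynomials of degree at most $2D$, so it is itself such a polynomial. It lies in $[0,1]$ for all real $\theta$, since every rotation is unitary. Markov's inequality gives $p(-a)\ge2/3-1/12=7/12$. Hence Lemma 2 applies. Write $\eta=e^{-C(1+aD)}$ for its bound.

**Step 2. Count disjoint outputs.** Lemma 2 with $J=[1,2]$ gives $\mathbb P_{S\cup\{j\}}(\text{output }S)\ge\eta$ for every light pair. For each set of $m+1$ arms, the probabilities of the different outputs sum to at most one. Therefore

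$$\binom Km\frac{K-m}2\,\eta\le\binom K{m+1},\qquad\text{that is,}\qquad\eta\le\frac2{m+1}. \tag{7}$$

This step uses no correctness guarantee on instances with $m+1$ good arms.

**Step 3. Prove (i).** If arm $j$ has angle $\theta\in[3a,4a]$, the top $m$ set is almost surely unique and contains $j$. Thus $p(\theta)\le\delta$ on this interval, and Lemma 2 with $J=[3,4]$ gives $\eta\le\delta$. Together with Eq. (7), this yields $1+aD\ge c\ln(m/\delta)$.

Bernstein's inequality $|p'|\le2D$ also gives $1/4\le p(-a)-p(3a)\le8aD$. Hence $aD\ge c\ln(m/\delta)$, and (i) follows from $T\ge KD/48$.

**Step 4. Prove (ii).** Fixing $m-1$ good arms leaves unstructured search among more than $K/2$ arms, so $R_{1/3}(\mathrm{Top}_m)=\Theta(K)$. Theorem 2 gives $T\ge cK/\Delta$. Steps 1 and 2 give $1+\Delta T/K\ge c\ln(2m)$. These two inequalities prove the lower bound.

For the upper bound, repeatedly estimate the sign of each arm with error at most $1/3$, at cost $O(1/\Delta)$ per estimate. Reject the arm if the sum of its estimates reaches $-\lceil\log_26m\rceil$, and accept it if the sum reaches $\lceil\log_26K\rceil$. By the gambler's ruin bound, a good arm is rejected with probability at most $1/(6m)$, and a bad arm is accepted with probability at most $1/(6K)$. Each walk has drift at least $1/3$ in the correct direction. The expected number of estimates is therefore $O(K\ln2m+m\ln K)=O(K\ln2m)$. □

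*Remark 2 (Comparison to `Q-GapE`).* For $m=K^{\Omega(1)}$, Theorem 3 shows that no algorithm can replace the factor $\ln(K/\delta)$ in the guarantee of `Q-GapE` by one of smaller order. By contrast, coherent access to the index allows all $K$ noisy bits to be recovered with $O(K)$ calls (Buhrman et al. 2007).

## 4 Algorithm

In this section, we show that the factor $\Lambda$ in Theorem 2 is necessary. We define a family of problems, reduce it to a task on a single row of arms, and solve that task by querying groups of arms coherently.

### 4.1 The Switching Problem

Arrange $Bn^2$ arms in $B\ge n$ boards of size $n\times n$, with signs $x_{aij}$. The problem $\mathrm{Switch}(n,B,A)$ asks for row signs $b_{ai}\in\{\pm1\}$ and column signs $\xi_{aj}\in\{\pm1\}$ whose *score* satisfies

$$\sum_{a=1}^B\sum_{i,j=1}^nb_{ai}\,\xi_{aj}\,x_{aij}\ge ABn.$$

A *row procedure* receives uniformly random signs $\xi_1,\dots,\xi_n$, queries the arms of one row, and returns a sign $b$. If that row has signs $x_1,\dots,x_n$, its *gain* is $\mathbb E[b\sum_j\xi_jx_j]$.

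**Lemma 3** (Reduction to one row). *Let $A\ge4$. Suppose a row procedure has gain at least $2A$ and expected cost at most $T$, for all signs and all margins in a given range. Then $\mathrm{Switch}(n,B,A)$ has a valid answer for every $x$, and for margins in that range it can be solved with error at most $1/16$ and expected cost at most $BnT$. Moreover,*

$$R_{1/3}(\mathrm{Switch}(n,B,A))\ge A^2Bn/144.$$

*Proof of Lemma 3.* **Quantum algorithm:** Choose all column signs independently and uniformly, and run the procedure on every row. The expected score is at least $2ABn$. The boards contribute independently. Each row contributes a random variable of $L^2$ norm $\sqrt n$, so each board has variance at most $n^3$. By Chebyshev's inequality, the failure probability is at most $Bn^3/(ABn)^2\le1/16$. In particular, a valid answer exists.

**Classical lower bound:** Let $x$ be uniform. Stop an algorithm of expected cost $R$ before it exceeds $6R$ reads. It still succeeds with probability at least $1/2$.

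Given its run, the unread entries contribute a centered sum of variance at most $Bn^2$. This sum reaches $ABn/2$ with probability at most $4/(A^2B)\le1/4$. Hence the entries that were read contribute at least $ABn/2$ with probability at least $1/4$.

For each of the $4^{Bn}$ possible answers, the contribution of the read entries is a martingale with at most $6R$ steps of size one. Azuma's inequality and a union bound give

$$\frac14\le4^{Bn}\exp\left(-\frac{A^2B^2n^2}{48R}\right),$$

which implies the claim. □

### 4.2 Algorithm for One Row

Put $y_j=2\mu_j-1$. For each odd $d$, Appendix A.1 constructs an odd polynomial $\phi_d$ of degree $2d-1$, bounded by one on $[-1,1]$, with

$$\tfrac15\min\{dy,1\}\le\phi_d(y)\le3\min\{dy,1\}\qquad(0\le y\le1). \tag{8}$$

**Lemma 4** (Coherent group test). *Given a group $\mathcal G$ of arms, signs $\xi_j$, and an odd $d$, write $z_j=\phi_d(y_j)$. Using $O(d)$ queries to each arm of $\mathcal G$, one can produce a random sign with mean*

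$$\operatorname{Im}\prod_{j\in\mathcal G}\big(1-z_j^2+\mathrm i\,\xi_jz_j\big).$$

*Proof of Lemma 4.* We use generalized quantum signal processing (Motlagh and Wiebe 2024). If a complex polynomial $q$ of degree $D$ is bounded by one on the unit circle, then a circuit with one ancilla and $D$ controlled calls to a unitary $G$ has $q(G)$ as its ancilla-$|0\rangle$ block.

Take $G=-\mathcal O_jZ\mathcal O_j^\dagger Z$, where $Z$ is the Pauli matrix. Direct calculation gives $(G+G^\dagger)/2=y_jI$. The polynomial $\zeta=1-\phi_d^2+\mathrm i\xi_j\phi_d$ has degree $e=4d-2$, and $|\zeta|^2=1-\phi_d^2+\phi_d^4\le1$ on $[-1,1]$.

Apply the cited result to $q(w)=w^e\zeta((w+w^{-1})/2)$, and then apply $G^{-e}$. This gives a unitary $V_j$ with $\langle0|V_j|0\rangle=\zeta(y_j)$. A Hadamard test for the imaginary part of $\langle0|\bigotimes_{j\in\mathcal G}V_j|0\rangle$ produces the required sign. □

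Large groups amplify the signal, but arms with large margins shrink the product in Lemma 4. Since the margins are unknown, Algorithm 1 randomizes both the degree and the number of groups.

---

**Algorithm 1:** Row procedure

1. **Input:** an integer $L$ with $2^L\le1/\Delta$, a row of $n=4^L$ arms, and signs $\xi_1,\dots,\xi_n$.
2. Draw $\ell$ uniformly from $\{1,\dots,L\}$. Let $d$ be an odd integer in $[2^{-\ell}/\Delta,\ 3\cdot2^{-\ell}/\Delta]$.
3. Draw $r\in\{1,2,4,\dots\}$ with probability proportional to $r^{-1/4}$.
4. Select each arm independently with probability $p=L2^\ell/n$. Assign each selected arm independently and uniformly to one of $r$ groups.
5. Run the test of Lemma 4 on each group, obtaining signs $b_1,\dots,b_r$. An empty group gives a fair coin.
6. **Output:** the majority $b$ of these signs, with ties broken by a fair coin.

---

**Lemma 5** (Gain of Algorithm 1). *There is an absolute constant $\gamma>0$ such that, whenever all margins are at least $\Delta$, Algorithm 1 has gain at least $2\gamma L$ and expected cost $O(L/\Delta)$.*

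*Proof of Lemma 5.* **Query complexity:** For every $\ell$, the expected cost is $O(pnd)=O(L/\Delta)$.

**Step 1. Compute the gain for fixed $\ell$ and $r$.** Condition on the groups. The signs $b_1,\dots,b_r$ are then independent and uniform, since they involve disjoint sets of the $\xi_j$. If arm $j$ lies in the $h$-th group $\mathcal G$, Lemma 4 gives

$$\mathbb E[b_h\xi_j]=z_j\prod_{l\in\mathcal G\setminus\{j\}}(1-z_l^2).$$

By symmetry of the majority, $\mathbb E[b\mid b_h,\xi_j]=\kappa_rb_h$, where $\kappa_r=\mathbb E|b_1+\dots+b_r|/r$. Khintchine's inequality gives $\kappa_r\ge(3r)^{-1/2}$.

Now average over the groups and use $x_jz_j=|z_j|$. The gain for fixed $\ell,r$ is

$$\kappa_r\,p\sum_j|z_j|\prod_{l\ne j}\Big(1-\frac prz_l^2\Big)\ \ge\ \kappa_r\Big(p\sum_j|z_j|\Big)\Big(1-\frac pr\sum_lz_l^2\Big). \tag{9}$$

The left side is always nonnegative, so we may discard unfavorable choices of $\ell$ and $r$.

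**Step 2. Show that half of the scales are favorable.** Let $s_j=|y_j|/\Delta\ge1$, and define

$$F(u)=\frac1n\sum_j\min\{s_j,u\},\qquad F_\ell=F(2^\ell)\ge1,\qquad D_\ell=\frac{2^{-\ell}}n\sum_j\min\{s_j,2^\ell\}^2.$$

Eq. (8) gives

$$p\sum_j|z_j|\ge LF_\ell/5,\qquad p\sum_jz_j^2\le81LD_\ell. \tag{10}$$

We have $D_\ell=2^{1-\ell}\int_0^{2^\ell}uF'(u)\,du$. Also $F_\ell\ge\max\{1,F(u)\}$ for $u\le2^\ell$, and $\sum_{\ell:\,2^\ell\ge u}2^{1-\ell}u\le4$. Consequently,

$$\sum_{\ell=1}^L\frac{D_\ell}{F_\ell^{4/3}}\le4\int_0^\infty\frac{F'(u)\,du}{\max\{1,F(u)\}^{4/3}}\le16.$$

So, whatever the margins are, at least half of the values of $\ell$ satisfy $LD_\ell\le32F_\ell^{4/3}$.

**Step 3. Average over the number of groups.** Fix such an $\ell$. Let $r$ be the least power of two that is at least $5184F_\ell^{4/3}$. By Eq. (10), the last factor in Eq. (9) is at least $1/2$. This $r$ is drawn with probability $(1-2^{-1/4})r^{-1/4}$. The gain conditional on $\ell$ is therefore at least $c\,r^{-3/4}LF_\ell$, which is $\Omega(L)$. Averaging over $\ell$ completes the proof. □

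### 4.3 Optimality of the Lower Bound

**Theorem 4** (A matching example). *There is a constant $L_0$ with the following property. For every integer $L\ge L_0$, every $K\ge64^L$ and every $\Delta\le2^{-L}$, some threshold problem $f$ with domain $\{\pm1\}^K$ satisfies*

$$R_{1/3}(f)\ge c\,4^{-L}K\qquad\text{and}\qquad Q_{1/3}(f)\le\frac{C\,R_{1/3}(f)}{\Delta L}.$$

*For this problem, the lower bound of Theorem 2 at $\delta=1/3$ is tight up to a constant factor.*

*Proof of Theorem 4.* Take $n=4^L$, $B=\lfloor K/n^2\rfloor\ge n$, and $f=\mathrm{Switch}(n,B,\gamma L)$, ignoring any remaining arms. Choose $L_0\ge4/\gamma$. Lemmas 3 and 5 give

$$R_{1/3}(f)\ge\gamma^2L^2Bn/144,\qquad Q_{1/3}(f)=O(BnL/\Delta).$$

Since $Bn\ge K/(2n)$, both inequalities follow. The first implies $\Lambda=O(L)$, which proves tightness. □

Taking $L=\lfloor\frac16\log_2\min\{K,1/\Delta\}\rfloor$ and comparing with Theorem 2 gives the following.

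**Corollary 1** (Largest possible saving). *When $\min\{K,1/\Delta\}$ exceeds an absolute constant,*

$$\sup_f\frac{R_{1/3}(f)}{\Delta\,Q_{1/3}(f)}=\Theta\big(\log\min\{K,1/\Delta\}\big),$$

*where $f$ ranges over threshold problems on $K$ arms with $R_{1/3}(f)\ge1$.*

The measure in Lemma 1 gives a few arms margins much larger than $\Delta$. Each such arm is easy to classify on its own. Even so, the lower bound fails when these arms are excluded.

**Theorem 5** (Comparable margins allow a polynomial saving). *Let $K=n^3$ be sufficiently large, and let $\Delta\le1/(60\sqrt n)$. There is a threshold problem $f$ with $Q_{1/3}(f)=\Omega(K/\Delta)$ that can be solved with error at most $1/3$ using $O(K^{5/6}/\Delta)$ queries when all margins lie in $[\Delta,2\Delta]$.*

*Proof of Theorem 5.* Take $f=\mathrm{Switch}(n,n,\sqrt n/600)$. Choose an odd $d$ with $d\Delta\sqrt n\in[1/60,1/20]$. As the row procedure, apply Lemma 4 once to the entire row.

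For margins in $[\Delta,2\Delta]$, Eq. (8) gives $1/(150\sqrt n)\le|z_j|\le3/(5\sqrt n)$. By Eq. (9) with $p=r=1$, the gain is at least $\sqrt n/300$. Lemma 3 then gives an algorithm with $O(Kd)=O(K^{5/6}/\Delta)$ queries. It also gives $R_{1/3}(f)=\Omega(K)$, so $Q_{1/3}(f)=\Omega(K/\Delta)$ by Theorem 2. □

## 5 Future Directions

The problems in Theorem 4 have many valid answers. We do not know whether the factor $\Lambda$ is needed for problems with a unique answer, such as Boolean functions.

Theorem 3 determines the worst-case complexity of $\mathrm{Top}_m$ at constant error. It remains to find the corresponding constant-factor characterization of TMI for an arbitrary profile of gaps.

## References

Aaronson, S. 2005. Quantum computing and hidden variables. *Physical Review A*, 71: 032325.

Agarwal, M.; Rao, S.; and Song, F. 2026. Noisy quantum query complexity via fractional block sensitivity. arXiv:2610.00506.

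Alon, N.; and Spencer, J. H. 2016. *The Probabilistic Method*, 4th edition. Wiley.

Bell, J. S. 1987. Beables for quantum field theory. In *Speakable and Unspeakable in Quantum Mechanics*. Cambridge University Press.

Buhrman, H.; Newman, I.; Röhrig, H.; and de Wolf, R. 2007. Robust polynomials and quantum algorithms. *Theory of Computing Systems*, 40: 379–395.

Eldredge, Z.; Foss-Feig, M.; Gross, J. A.; Rolston, S. L.; and Gorshkov, A. V. 2018. Optimal and secure measurement protocols for quantum sensor networks. *Physical Review A*, 97: 042337.

Feige, U.; Raghavan, P.; Peleg, D.; and Upfal, E. 1994. Computing with noisy information. *SIAM Journal on Computing*, 23: 1001–1018.

Gavinsky, D.; Lee, T.; Santha, M.; and Sanyal, S. 2019. A composition theorem for randomized query complexity via max-conflict complexity. In *ICALP*.

Hu, M.; Hu, J.-Q.; and Zhou, E. 2026. Quantum Monte Carlo tree search with fixed confidence. arXiv:2609.33132.

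Kalyanakrishnan, S.; Tewari, A.; Auer, P.; and Stone, P. 2012. PAC subset selection in stochastic multi-armed bandits. In *ICML*.

Liu, C.; and Wang, Q. 2026. Quantum composite hypothesis testing with small error. arXiv:2611.39646.

Liu, M.; Li, Z.; and Lui, J. C. S. 2026. Quantum multi-armed bandits and linear bandits: Lower bounds and algorithms. arXiv:2608.14319.

Mande, N. S.; and de Wolf, R. 2026. Tight bounds for quantum phase estimation and related problems. *Quantum*, 10: 2140.

Montanaro, A. 2015. Quantum speedup of Monte Carlo methods. *Proceedings of the Royal Society A*, 471: 20150301.

Motlagh, D.; and Wiebe, N. 2024. Generalized quantum signal processing. *PRX Quantum*, 5: 020368.

Wan, Z.; Zhang, Z.; Li, T.; Zhang, J.; and Sun, X. 2023. Quantum multi-armed bandits and stochastic linear bandits enjoy logarithmic regrets. In *AAAI*.

Wang, D.; You, X.; Li, T.; and Childs, A. M. 2021. Quantum exploration algorithms for multi-armed bandits. In *AAAI*.

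Wang, Q.; and Zhang, Z. 2023. Quantum lower bounds by sample-to-query lifting. arXiv:2308.01794.

Wang, X.; Chen, Y.-Z. J.; Guedes de Andrade, M.; Allcock, J.; Hajiesmaili, M.; Lui, J. C. S.; and Towsley, D. n.d. Quantum best arm identification: Query complexity lower bound and near-optimal algorithm.

Wang, X.; Chen, Y.-Z. J.; Guedes de Andrade, M.; Allcock, J.; Hajiesmaili, M.; Lui, J. C. S.; and Towsley, D. 2025. Quantum best arm identification with quantum oracles. In *AAAI*.

Zhandry, M. 2019. How to record quantum queries, and applications to quantum indifferentiability. In *CRYPTO*.

# Supplementary Material

## A Deferred Proofs

### A.1 A Chebyshev Kernel and the Proof of Eq. (8)

Let $T_d$ be the Chebyshev polynomial of degree $d$. For odd $d$, the function

$$W_d(u):=\left(\frac{T_d(u)}{du}\right)^2$$

is an even polynomial of degree $2d-2$. Since $|T_d(u)|=|\sin(d\arcsin u)|$,

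$$W_d(u)\le\min\{1,(du)^{-2}\}\quad(|u|\le1),\qquad W_d(u)\ge\frac4{\pi^2}\ge\frac25\quad(|u|\le1/d). \tag{11}$$

Define $\phi_d(y)=\int_0^yW_d\big/\int_0^1W_d$. By Eq. (11), the denominator lies in $[2/(5d),2/d]$. For $y\in[0,1]$, the numerator lies between $\frac25\min\{y,1/d\}$ and $y$, and it is at most the denominator. This proves Eq. (8).

### A.2 An Interpolation Formula

**Lemma 6.** *For each $n\ge1$, put $I_n=[0,1/(18n)]$. For $1\le i\le3n$, there are distinct nodes $\beta_{n,i}\in[i/(9n),\,i/n]$, all below $\pi/4$, and real functions $\lambda_{n,i}$ on $I_n$ with $|\lambda_{n,i}(\alpha)|\le Cn\alpha\,i^{-4}$, such that*

$$h(\alpha)=\sum_{i=1}^{3n}\lambda_{n,i}(\alpha)\,h(\beta_{n,i})\qquad(\alpha\in I_n)$$

*for every odd trigonometric polynomial $h$ of degree at most $n$.*

*Proof of Lemma 6.* Put $u=3\sin(\alpha/2)$. The function $h(\alpha)$ is $\sin\alpha$ times a polynomial of degree at most $n-1$ in $\cos\alpha$. Hence $h(\alpha)=\cos(\alpha/2)\,\tilde h(u)$ for an odd polynomial $\tilde h$ of degree at most $2n-1$.

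Let $d=2n+1$ and $M=6n$. Then $\tilde hW_d$ is odd and has degree less than $M$. The zeros of $T_M$ are $\pm u_i$ for $1\le i\le3n$, where

$$u_i=\sin\frac{(2i-1)\pi}{2M}\in\Big[\frac iM,\frac{\pi i}M\Big],\qquad|T_M'(u_i)|\ge M.$$

Lagrange interpolation at these zeros gives

$$\tilde h(u)W_d(u)=\sum_i\frac{2u\,T_M(u)}{T_M'(u_i)(u^2-u_i^2)}\,\tilde h(u_i)W_d(u_i).$$

Set $\beta_{n,i}=2\arcsin(u_i/3)$. It lies in $[2u_i/3,\,0.7u_i]$, and so in the stated range. The interpolation formula of the lemma holds with

$$\lambda_{n,i}(\alpha)=\frac{\cos(\alpha/2)}{\cos(\beta_{n,i}/2)}\cdot\frac{W_d(u_i)}{W_d(u)}\cdot\frac{2u\,T_M(u)}{T_M'(u_i)(u^2-u_i^2)}.$$

For $\alpha\in I_n$ we have $u\le3\alpha/2\le1/(2M)\le1/d$. The first factor is bounded by a constant. The second is at most $C/i^2$ by Eq. (11). The third has absolute value at most $8Mu/(3i^2)\le Cn\alpha/i^2$. □

### A.3 Proof of Lemma 1

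If $\Delta>1/36$, take $n_*=0$ and let $\nu$ be the point mass at $2\Delta$. From now on, assume $\Delta\le1/36$.

**Step 1. Construct the measure.** Let $n_*$ be the largest power of two not exceeding $1/(36\Delta)$. Let $n_0=\max\{1,2^{1-L}n_*\}$, and let $\mathcal N$ be the set of powers of two in $[n_0,n_*]$. Then $|\mathcal N|\le L$ and $\Delta n_0\le\Delta+2^{-L}$.

For each $n\in\mathcal N$ and $i\le3n$, put mass $\Delta n/(Li^4)$ at $\beta_{n,i}$, adding masses when nodes coincide. All these nodes are at least $1/(9n_*)\ge4\Delta$. Their total mass is at most $2\Delta n_*\sum_ii^{-4}<1/2$. Put the remaining mass at $2\Delta$, which belongs to $I_n$ for every $n\in\mathcal N$.

The resulting measure $\nu$ satisfies

$$\int\alpha\,d\nu\le2\Delta+\Delta\sum_ii^{-3}\le4\Delta,\qquad 1-\nu(I_n)\le72\Delta n, \tag{12}$$

where the second bound follows from Markov's inequality.

**Step 2. Construct the test functions.** For $n\in\mathcal N$, let $\bar\lambda_{n,i}=\int_{I_n}\lambda_{n,i}\,d\nu$. Lemma 6 and Eq. (12) give $|\bar\lambda_{n,i}|\le C\Delta n\,i^{-4}$.

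Let $e_n$ equal $\bar\lambda_{n,i}/\nu(\{\beta_{n,i}\})$ at each $\beta_{n,i}$, and zero elsewhere. By Lemma 6, $\mathbf 1_{I_n}-e_n$ is orthogonal in $L^2(\nu)$ to all odd trigonometric polynomials of degree at most $n$. Moreover,

$$\|e_n\|^2\le\sum_i\frac{Li^4\bar\lambda_{n,i}^2}{\Delta n}\le CL\Delta n,\qquad\int(1+n\alpha)^2|e_n|\,d\nu\le\sum_i(1+i)^2|\bar\lambda_{n,i}|\le C\Delta n. \tag{13}$$

The support of $e_n$ is disjoint from $I_n$. Hence $Z_n:=\|\mathbf 1_{I_n}-e_n\|$ satisfies $Z_n^2=\nu(I_n)+\|e_n\|^2\ge1/2$. By Eqs. (12) and (13),

$$|Z_n^{-1}-1|\le|Z_n^2-1|\le CL\Delta n.$$

The unit vector $G_n:=(\mathbf 1_{I_n}-e_n)/Z_n$ therefore satisfies

$$\int(1+n\alpha)\,|G_n-\mathbf 1_{I_n}|\,d\nu\le CL\Delta n. \tag{14}$$

For $1\le t\le n_*$, set $g_t=G_n$, where $n$ is the least element of $\mathcal N$ with $n\ge t$.

**Step 3. Check the three properties.** Property (a) holds by construction.

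For (b), note that $\alpha(1+t\alpha)$ is at most $2\alpha$ on $I_n$ and at most $(1+n\alpha)^2/n$ everywhere. Now apply Eqs. (12) and (13).

For (c), Eqs. (12) and (14) give $\varepsilon_1\le2\int|G_{n_0}-1|\,d\nu\le CL\Delta n_0\le CL(\Delta+2^{-L})$. For $t\ge2$, we have $g_t=g_{t-1}$ unless $t-1=n\in\mathcal N$. In that case $t\le2n$ and

$$g_t-g_{t-1}=(G_{2n}-\mathbf 1_{I_{2n}})-\mathbf 1_{I_n\setminus I_{2n}}-(G_n-\mathbf 1_{I_n}).$$

The first and last terms contribute at most $CL\Delta n$ to $\varepsilon_t$, by Eq. (14). The middle term contributes at most $C\Delta n$ by Eq. (12), because $1+t\alpha\le2$ on $I_n$. □

### A.4 Proof of Lemma 2

Consider harmonic measure on the boundary of the slit disc $\{|z|<5\}\setminus J$, seen from the point $-1$. It has no atoms, and it gives $J$ a mass $\omega_J>0$ that depends only on $J$. Let $\pi_J$ be its restriction to $J$, divided by $\omega_J$.

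A trigonometric polynomial of degree at most $2D$ that is bounded by one on $\mathbb R$ satisfies $|p(z)|\le e^{2D|\operatorname{Im}z|}$. The subharmonic function $\ln|p(az)|$ is therefore at most $10aD$ on $|z|=5$. It follows that

$$-\ln2\le\ln p(-a)\le10aD+\omega_J\int\ln p(as)\,d\pi_J(s).$$

Jensen's inequality now gives

$$\int p(as)\,d\pi_J(s)\ge\exp\left(-\frac{\ln2+10aD}{\omega_J}\right).\qquad□$$
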